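# Optimal Regret at Every Confidence Level for Efficient Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic combinatorial semi-bandit, a player picks up to $k$ of $m$ possibly correlated arms in each of $T$ rounds. Ye, Wang, Liu and Li (2025) showed that the index policy CMOSS has expected regret within logarithmic factors of the optimum. Guarantees that hold with probability $1-\delta$ in this model have so far cost a factor $\sqrt{\ln(1/\delta)}$. We determine the minimax regret at confidence $1-\delta$ up to universal constants, for all $m,k,T$ and all $\delta\le 1/100$. For $k\le m/2$ it is
$$\Theta\Big(\min\Big\{kT,\ \sqrt{kmT}+\sqrt{(m+k^2)\,T\ln(1/\delta)}\Big\}\Big),$$
and the term $k^2$ disappears for independent arms. Our algorithm, CIX, uses $O(m)$ operations per round on average. With a tuning that does not depend on $\delta$, it has optimal expected regret for every $k$, together with the lightest tail compatible with that regret, up to constants in the exponent. We also show that deterministic index policies such as CMOSS can lose a factor $m^{1/4}$, and we extend the characterization to every matroid.

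## 1 Introduction

In the stochastic multi-armed bandit (MAB), a player repeatedly chooses one of $m$ arms with unknown mean rewards. Its regret $R(T)$ is the sum, over $T$ rounds, of the gap between the best mean and the chosen mean. The choices depend on noisy observations, so $R(T)$ is random.

The minimax expected regret is $\Theta(\sqrt{mT})$, attained by MOSS (Audibert and Bubeck 2009). A bound that must hold with probability $1-\delta$ is necessarily of order at least $\sqrt{mT\ln(1/\delta)}$ (Gerchinovitz and Lattimore 2016; Lattimore and Szepesvári 2020, Chapter 17).

Applications such as filling $k$ advertising slots require several arms per round, which leads to the combinatorial MAB (CMAB). For $k\le m/2$, CUCB has expected regret $O(\sqrt{kmT\ln T})$ (Kveton et al. 2015). Ye et al. (2025) proved that their algorithm CMOSS has expected regret $O((\log k)\sqrt{kmT})$ for $k\le m/2$, and $O((m-k)\sqrt{\log k\log(m-k)T})$ for $k>m/2$. The optimal order in both regimes is
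$$R^*=(m-k)\sqrt{\frac{kT}{m}\ln\frac{em}{m-k}}.\tag{1}$$
It is attained by HYBRID (Zimmert, Luo and Wei 2019), which solves a convex program in every round.

These results concern the average over many runs, whereas a deployed system is usually run once. For correlated arms, the best high-probability bound we know of has order $\sqrt{kmT\ln(m/\delta)}$ (Vural et al. 2019). This leaves open whether the expected-regret rate can be guaranteed with high probability, and what higher confidence must cost.

### 1.1 Our results

We answer both questions in the model of Ye et al. Table 1 compares the bounds.

**Table 1.** Orders of the bounds for $k\le m/2$ and arbitrarily correlated arms, with $L=\ln(1/\delta)$. Each regret entry is capped at $kT$, and algorithms may be tuned separately for each column.

| Algorithm | Expected regret | Regret with probability $1-\delta$ |
|---|---|---|
| CUCB | $\sqrt{kmT\ln T}$ | $\sqrt{kmT(L+\ln mT)}$ |
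| Exp4.MP (Vural et al.) | – | $\sqrt{kmT(L+\ln m)}$ |
| HYBRID | $\sqrt{kmT}$ | – |
| FTPL (Chen et al. 2026) | $\sqrt{kmT}$ | – |
| CMOSS | $(\log k)\sqrt{kmT}$ | – |
| **CIX** (Theorem 1) | $\sqrt{kmT}$ | $\sqrt{kmT}+\sqrt{(m+k^2)TL}$ |
| **Lower bound** (Theorem 2) | $\sqrt{kmT}$ | $\sqrt{kmT}+\sqrt{(m+k^2)TL}$ |

The expected regret of CIX is $O(R^*)$, which removes the extra logarithms of CMOSS in both regimes. That order was already known for HYBRID. The new results concern the distribution of the regret.

- For $k\le m/2$, the bound $O(\sqrt{kmT})$ holds with probability $1-3e^{-\min\{k,m/k\}}$. For independent arms it holds with probability $1-3e^{-k}$.
- In the same regime, we improve the earlier high-probability bounds by a factor of order $\sqrt{\min\{L,k,m/k\}}$.
- Matching lower bounds hold for every $k$, every horizon, and every size of the blocks of dependent arms.

The algorithm has three ingredients.

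1. **A bias proportional to the chance of being left out.** An arm played with probability $x$ has its loss divided by $x+\gamma(1-x)$. The total bias then scales with $m-k$, as the regime $k>m/2$ requires.
2. **One confidence bound for the whole optimal action.** Arms are sampled with negative correlation. This controls the summed estimation error of all $k$ optimal arms at the price of a single $\ln(1/\delta)$, whatever the correlation of their rewards.
3. **Normalization by a counter.** An integer that only increases replaces the per-round convex program.

### 1.2 Related work

**Multi-armed bandits.** Our estimator modifies the implicit exploration of Kocák et al. (2014) and Neu (2015), who divide by $x+\gamma$. Audibert and Bubeck (2010) combined biased estimates with polynomial potentials to obtain high-probability bounds. The trade-off between expected regret and its tail was studied for $k=1$ by Gerchinovitz and Lattimore (2016) and by Simchi-Levi, Zheng and Zhu (2023). Lemma 5 extends their change-of-measure argument to several plays.

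**Combinatorial multi-armed bandits.** Our potential is a variant of the hybrid regularizer of Zimmert et al. (2019), chosen to have an explicit link function. Perturbed-leader methods attain $O(\sqrt{kmT})$ in expectation for $k$-sets (Chen et al. 2026) and for matroids (Chen and Honda 2026). The ellipsoidal confidence sets of Combes et al. (2015) and Degenne and Perchet (2016) also pool errors across arms. They require independence or a known bound on the dependence, and they lose logarithmic factors.

**Dependent rounding.** EXP3.M (Uchiya, Nakamura and Kudo 2010) uses dependent rounding to realize prescribed marginals. Negative correlation has been exploited in semi-bandits with knapsacks (Sankararaman and Slivkins 2018) and with graph feedback (Wen 2025).

## 2 Preliminaries

Fix $1\le k<m$. The reward vectors $X^{(1)},\dots,X^{(T)}\in[0,1]^m$ are i.i.d. with mean $\mu$. In round $t$ the player chooses $A_t\subseteq[m]$ with $|A_t|\le k$ and observes $X_i^{(t)}$ for $i\in A_t$. Let $A^*$ consist of $k$ arms with the largest means, and define
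$$R(T)=\sum_{t=1}^T\Big(\sum_{i\in A^*}\mu_i-\sum_{i\in A_t}\mu_i\Big).$$

Let $\mathcal D_b$ be the class of instances whose arms can be split into mutually independent blocks of size at most $b$. The split is unknown to the player. Thus $\mathcal D_1$ is the independent case, and $\mathcal D_m$ is the unrestricted model of Ye et al. The minimax regret at confidence $1-\delta$ is
$$Q_b(\delta)=\inf_{\text{algorithms}}\ \sup_{\mathcal D_b}\ \inf\{z:\Pr[R(T)>z]\le\delta\}.$$

We use the procedure DepRound (Srinivasan 2001). Given $x\in[0,1]^m$ with sum $k$, it returns in $O(m)$ time a $k$-set $A$ such that $\Pr[i\in A]=x_i$ for every $i$, and $\Pr[S\subseteq A]\le\prod_{i\in S}x_i$ for every $S$. Expanding a product shows that, for all $c_1,\dots,c_m\ge0$,
$$\mathbb E\exp\Big(\sum_{i\in A}c_i\Big)=\sum_S\Pr[S\subseteq A]\prod_{i\in S}(e^{c_i}-1)\le\prod_i\big(1+x_i(e^{c_i}-1)\big).\tag{2}$$

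**Notations.** We write $\mathbf 1_A$ for the indicator vector of $A$, and $\mathrm{kl}$ for the Bernoulli relative entropy. Put
$$p=\frac km,\qquad\Lambda=\ln\frac e{1-p},\qquad d=\min\{k,m-k\},\qquad v=d\min\{b,d\}.$$
Then $R^*=(m-k)\sqrt{p\Lambda T}$. Any two $k$-sets satisfy $|A\setminus A'|\le d$, so a player who uses only $k$-sets has $R(T)\le dT$.

## 3 CIX Algorithm and Its Regret Analysis

Section 3.1 gives the algorithm and the main theorems. Sections 3.2 and 3.3 derive the upper and lower bounds from six lemmas, which are proved in Appendix A. Section 3.4 treats matroids.

### 3.1 The CIX algorithm

Define the increasing bijection $f:\mathbb R\to(0,1)$ by
$$f(\theta)=\frac2{(2-\theta)^2}\quad(\theta\le0),\qquad f(\theta)=1-\tfrac12e^{-\theta}\quad(\theta>0).$$
The algorithm takes a regret budget $B\ge R^*$. If $dT\le2B$, it plays one fixed $k$-set throughout. Otherwise it runs as follows.

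> **Algorithm 1: Combinatorial Implicit eXploration (CIX)**
>
> **Input:** $m,k,T$ and $B\ge R^*$.
>
> Set $\eta=\frac18\sqrt{\Lambda/T}$ and $\gamma=\frac B{(m-k)T}$. Initialize $J=0$ and $H_i=0$ for every arm.
>
> Write $y_i(j)=f\big(f^{-1}(p)+\eta(j-H_i)\big)$, using the current value of $H_i$.
>
> For $t=1,\dots,T$:
> 1. While $\sum_i y_i(J+1)\le k$, increase $J$ by one.
> 2. Let $x_t$ be the point of the segment from $y(J)$ to $y(J+1)$ whose coordinates sum to $k$.
> 3. Play $A_t=\mathrm{DepRound}(x_t)$.
> 4. For each $i\in A_t$, add $\dfrac{1-X_i^{(t)}}{x_{t,i}+\gamma(1-x_{t,i})}$ to $H_i$.

The inequality $\sum_i y_i(J)\le k$ holds initially and is preserved by steps 1 and 4. Hence step 2 is well defined. The algorithm does not use $b$.

**Theorem 1.** *On every instance in $\mathcal D_b$, CIX satisfies $\mathbb E[R(T)]\le39B$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
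$$R(T)\le39B+\frac{2(m-k)T}{B}\ln\frac3\delta+\sqrt{2vT\ln\frac3\delta}.$$
*Its expected total number of operations is $O(mT)$, counting an evaluation of $f$ as one operation.*

The choice $B=R^*$ gives optimal expected regret and the probabilities quoted in Section 1.1. Tuning $B$ to $\delta$ gives the minimax rate.

**Theorem 2.** *For all $m,k,b,T$ and $0<\delta\le1/100$, with universal constants,*
$$Q_b(\delta)=\Theta\Big(\min\Big\{dT,\ R^*+\sqrt{(m-k+v)\,T\ln(1/\delta)}\Big\}\Big).$$
*CIX attains this order with $B=R^*+\sqrt{(m-k)T\ln(1/\delta)}$.*

Below the cap $dT$, and with $L=\ln(1/\delta)$, the rates are:

| | Independent arms | Arbitrary correlation |
|---|---|---|
| $k\le m/2$ | $\sqrt{mT(k+L)}$ | $\sqrt{kmT}+\sqrt{(m+k^2)TL}$ |
| $k>m/2$ | $\sqrt{(m-k)T\,((m-k)\Lambda+L)}$ | $(m-k)\sqrt{T(\Lambda+L)}$ |

Each fixed budget also gives an optimal tail at all levels at once. Define
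$$\mathcal E_B(z)=\min\Big\{\frac{Bz}{(m-k)T},\ \frac{z^2}{vT}\Big\}.$$

**Theorem 3.**

*(a) For $z\ge80B$, CIX satisfies $\Pr[R(T)\ge z]\le3e^{-\mathcal E_B(z)/32}$ on every instance in $\mathcal D_b$.*

*(b) Let $B>0$, and suppose an algorithm satisfies $\Pr[R(T)>B]\le1/2$ on every instance in $\mathcal D_1$. For each $z\in[4B,dT/8]$, some instance in $\mathcal D_b$ has $\Pr[R(T)\ge z]\ge\frac1{16}e^{-144\mathcal E_B(z)}$.*

By Markov's inequality, part (b) applies to every algorithm whose worst-case expected regret is at most $B/2$.

### 3.2 Regret analysis for semi-bandit feedback

If $dT\le2B$, Theorem 1 is immediate, so assume $dT>2B$. Since $d\le2p(m-k)$ and $B\ge R^*$, this gives
$$pT\ge\Lambda,\qquad\eta\le\tfrac18,\qquad\Lambda/T\le\gamma\le\tfrac12.\tag{3}$$
Define
$$\ell_{t,i}=1-X_i^{(t)},\qquad q_{t,i}=x_{t,i}+\gamma(1-x_{t,i}),\qquad\hat\ell_{t,i}=\frac{\ell_{t,i}\mathbf 1\{i\in A_t\}}{q_{t,i}},$$
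$$c_{t,i}=\frac{(\gamma+10\eta\sqrt{x_{t,i}})(1-x_{t,i})}{q_{t,i}}.$$
The first lemma separates three sources of randomness: the cost of learning, the estimation error on $A^*$, and the reward noise.

**Lemma 1 (Regret decomposition).** *On every sample path, $R(T)\le32R^*+Y_1+Y_2+Y_3$, where*
$$Y_1=\sum_t\sum_{i\in A_t}c_{t,i},\qquad Y_2=\sum_t\sum_{i\in A^*}(\hat\ell_{t,i}-\ell_{t,i}),\qquad Y_3=\sum_t\langle X^{(t)}-\mu,\mathbf 1_{A_t}-\mathbf 1_{A^*}\rangle.$$

Bounding the $k$ arms in $Y_2$ separately would cost $k\ln(k/\delta)/\gamma$. We instead condition on the rewards and apply (2). The dependence between rewards then enters only through $Y_3$, which has no importance weights.

**Lemma 2 (Exponential moments).** *For every real $\lambda$,*
$$\mathbb E\,e^{\gamma(Y_1-5R^*-2\gamma(m-k)T)}\le1,\qquad\mathbb E\,e^{\gamma Y_2}\le1,\qquad\mathbb E\,e^{\lambda Y_3}\le e^{\lambda^2vT/2}.$$

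**Lemma 3 (Cost of normalization).** *The final value of the counter satisfies $\mathbb E[J]\le10T$.*

*Proof of Theorem 1.* Apply Markov's inequality to each bound of Lemma 2 at level $\delta/3$, optimizing $\lambda$ in the third. By Lemma 1, with probability at least $1-\delta$,
$$R(T)\le37R^*+2\gamma(m-k)T+\frac2\gamma\ln\frac3\delta+\sqrt{2vT\ln\frac3\delta}.\tag{4}$$
Jensen's inequality and $\mathbb EY_3=0$ similarly give $\mathbb ER(T)\le37R^*+2\gamma(m-k)T$. Now substitute $\gamma(m-k)T=B\ge R^*$. The number of operations is $O(m(T+J))$, so Lemma 3 completes the proof. ∎

For Theorem 3(a), take $\ln(3/\delta)=\mathcal E_B(z)/32$; the claim is trivial if this makes $\delta\ge1$. The bound of Theorem 1 is then at most $39B+z/16+z/4<z$. The upper bound of Theorem 2 follows by substituting the stated $B$ and using $R(T)\le dT$.

### 3.3 Lower bounds

Each term of the rate has its own hard instance. The next three lemmas apply to every algorithm, including randomized ones.

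**Lemma 4.** *For a universal $c>0$, some instance in $\mathcal D_1$ has $\Pr[R(T)\ge c\min\{dT,R^*\}]\ge1/50$.*

**Lemma 5.** *Suppose $\Pr[R(T)>B]\le1/2$ throughout $\mathcal D_1$, and let $0<4B\le z\le dT/8$. Then some instance in $\mathcal D_1$ has*
$$\Pr[R(T)\ge z]\ge\tfrac1{16}\exp\Big(-\frac{144Bz}{(m-k)T}\Big).$$

**Lemma 6.** *For $0<z\le dT/4$, some instance in $\mathcal D_b$ has $\Pr[R(T)\ge z]\ge\frac14\exp\big(-36z^2/(vT)\big)$.*

Lemmas 5 and 6 together give Theorem 3(b).

*Proof of the lower bound in Theorem 2.* Put $L=\ln(1/\delta)\ge\ln100$, so that $\frac1{16}e^{-L/4}>\delta$.

- Lemma 4 gives $Q_b(\delta)\ge c\min\{dT,R^*\}$.
- Let $B=\min\{dT/32,\sqrt{(m-k)TL}/48\}$. If an algorithm had $\Pr[R(T)>B]\le\delta$ throughout $\mathcal D_b$, Lemma 5 with $z=4B$ would give $\delta\ge\frac1{16}e^{-L/4}$. This is false, so $Q_b(\delta)\ge B$.
- Lemma 6 with $z=\min\{dT/4,\sqrt{vTL}/12\}$ gives $Q_b(\delta)\ge z$.

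The largest of these three bounds has the claimed order. ∎

The rate of Theorem 2 cannot be reached by changing the confidence radius of CMOSS. Call an algorithm an *index policy* if it scores all arms by one deterministic function of $t$ and the arm's own observations, and plays the $k$ highest scores, breaking ties by arm number. The function may depend on $m,k,T$ and $\delta$.

**Proposition 4.** *Let $k$ divide $m$ and let $\delta\le1/100$. For every index policy, some instance in $\mathcal D_k$ has $R(T)=\Omega(\min\{kT,\sqrt{kmT\ln(1/\delta)}\})$ with probability greater than $\delta$.*

*Proof.* Split the arms into $m/k$ consecutive groups of size $k$. Give all arms of a group the same reward in each round, independently across groups. By induction, the arms of a group have identical histories and the policy always plays a whole group. Its regret is therefore $k$ times that of an algorithm for the $(m/k)$-armed bandit. Apply Theorem 2 to that problem. ∎

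For $k=\ln(1/\delta)=\sqrt m$ and $T\ge m$, index policies thus incur $\Omega(m\sqrt T)$, while CIX guarantees $O(m^{3/4}\sqrt T)$.

### 3.4 Extension to matroid constraints

Now let the actions be the independent sets of a matroid of rank $k$ on $[m]$, and let $A^*$ be a best base. Arms that lie in no base or in every base are irrelevant, so we assume there are none.

Let $P$ be the convex hull of the bases, and let $(p_i)_{i\in[m]}$ be its point of smallest Euclidean norm. Define
$$\Lambda_i=\ln\frac e{1-p_i},\qquad R^*=\sum_i(1-p_i)\sqrt{p_i\Lambda_iT},\qquad d=\max_{\text{bases }A,A'}|A\setminus A'|,$$
and keep $v=d\min\{b,d\}$. When every $k$-set is a base, $p_i=k/m$ and these definitions agree with the earlier ones.

**Theorem 5.** *For every such matroid, every $\delta\le1/100$ and every $T\ge m\ln(1/\delta)$, with universal constants,*
$$Q_b(\delta)=\Theta\Big(R^*+\sqrt{(m-k+v)\,T\ln(1/\delta)}\Big).$$

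The algorithm for this extension replaces the counter by a convex program over $P$. We do not claim linear running time for it.

## 4 Conclusion and Future Work

We determined the minimax order of the regret at every confidence level $\delta\le 1/100$, and the optimal trade-off between expected regret and its tail. Both are attained at the same order of cost per round as CMOSS.

We have not optimized the constants, and our efficiency claim is an operation count with no accompanying experiments. It would be useful to know whether an index policy can attain Theorem 2 when the arms are independent, and what the corresponding rate is under cascading feedback.

## A Technical Proofs of Section 3

### A.1 Common setting

We use the notation of Section 3.4, so that the proofs also cover Theorem 5. For Theorems 1–3, a base is any $k$-set and $p_i=p$ for all $i$. Put
$$a_i=\sqrt{\Lambda_i/p_i},\qquad\eta_i=\tfrac18\sqrt{\Lambda_i/T},$$
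and use $\eta_i$ in the definition of $c_{t,i}$.

For every nonincreasing function $g$ and every $x\in P$,
$$\sum_i g(p_i)(x_i-p_i)\le0.\tag{5}$$
For $k$-sets this is an equality. For a general matroid, Fujishige (1980) proved that each set $S=\{i:p_i\le s\}$ has $\sum_{i\in S}p_i=\operatorname{rank}(S)$. Hence $\sum_{i\in S}(x_i-p_i)\le0$, with equality for $S=[m]$. Summation by parts gives (5).

As functions of $p_i$, the quantity $(1-p_i)a_i$ is nonincreasing and $p_ia_i$ is nondecreasing. The first claim uses that $u^2\ln(e/u)$ increases on $(0,1]$. Applying (5) with $g(p_i)=(1-2p_i)a_i$ yields
$$\sum_i a_i\big[(1-p_i)x_i+p_i(1-x_i)\big]\le2\sum_i a_ip_i(1-p_i)=\frac{2R^*}{\sqrt T}\qquad(x\in P).\tag{6}$$

### A.2 Proofs of Section 3.2

**Proof of Lemma 1.** Let $h(x)=f'(f^{-1}(x))$. It equals $\sqrt2x^{3/2}$ for $x\le1/2$, and $1-x$ for $x\ge1/2$. Thus
$$x^{3/2}(1-x)\le h(x)\le2\sqrt2\,x^{3/2}(1-x).\tag{7}$$
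Define the nonnegative convex functions
$$\psi_i(x)=\frac1{\eta_i}\int_{p_i}^x\frac{x-s}{h(s)}\,ds,\qquad\text{so that}\qquad\psi_i'(x)=\frac{f^{-1}(x)-f^{-1}(p_i)}{\eta_i}.$$
Let $\bar x_t$ minimize
$$G_t(x)=\sum_i\psi_i(x_i)+\sum_{s<t}\langle\hat\ell_s,x\rangle$$
over $P$. It lies in $(0,1)^m$, because $P$ meets the open cube and $\psi_i'$ diverges at both endpoints.

For $k$-sets, the optimality conditions give $\bar x_t=y(\nu)$, where the real number $\nu$ solves $\sum_i y_i(\nu)=k$. After step 1 we have $\nu\in[J,J+1)$. Both $\bar x_{t,i}$ and $x_{t,i}$ therefore lie in $[y_i(J),y_i(J+1)]$, so
$$|f^{-1}(x_{t,i})-f^{-1}(\bar x_{t,i})|\le\eta_i.\tag{8}$$
From here on we use only (8), $x_t\in P$, $\eta_i\le1/8$ and $\gamma\le1/2$.

*Step 1: the potential of $A^*$.* By (7) and $\Lambda_i\ge1$,
$$\psi_i(1)\le\frac1{\eta_i}\int_{p_i}^1s^{-3/2}\,ds\le\frac{2(1-p_i)}{\eta_i\sqrt{p_i}}\le16\sqrt T\,(1-p_i)a_i,$$
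$$\psi_i(0)\le\frac1{\eta_i}\int_0^{p_i}\Big(\frac1{\sqrt s}+\frac{\sqrt s}{1-s}\Big)ds\le\frac{\sqrt{p_i}(1+\Lambda_i)}{\eta_i}\le16\sqrt T\,p_ia_i.$$
Then (6) at $x=\mathbf 1_{A^*}$ gives $\sum_i\psi_i(\mathbf 1\{i\in A^*\})\le32R^*$.

*Step 2: telescoping.* Let $D_i\ge0$ be the Bregman divergence of $\psi_i$. First-order optimality gives
$$G_t(x)\ge G_t(\bar x_t)+\sum_iD_i(x_i,\bar x_{t,i})\qquad(x\in P).$$
The function $u\mapsto\hat\ell_{t,i}u+D_i(u,\bar x_{t,i})$ is minimized over $[0,1]$ at
$$u_{t,i}=f\big(f^{-1}(\bar x_{t,i})-\eta_i\hat\ell_{t,i}\big).$$
Hence $\min_PG_{t+1}\ge\min_PG_t+\langle\hat\ell_t,u_t\rangle$. Sum over $t$, and use $\min_PG_1=0$ and $\min_PG_{T+1}\le G_{T+1}(\mathbf 1_{A^*})$. With Step 1, this gives
$$\sum_t\langle\hat\ell_t,x_t-\mathbf 1_{A^*}\rangle\le32R^*+\sum_t\langle\hat\ell_t,x_t-u_t\rangle.\tag{9}$$

*Step 3: stability.* Fix $i\in A_t$, drop the subscripts, and put $\theta=f^{-1}(x)$. Since $\hat\ell\le1/q$ and $q\le1$, (8) gives $u\ge f(\theta-2\eta/q)$.

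On $[\theta-2\eta/q,\theta]$ we have $f'\le\sqrt e\,h(x)$. For $\theta\le0$, this holds because $f'$ increases on $(-\infty,0]$. For $\theta>0$, we have $q>1/2$, so the interval has length at most $1/2$. The claim then follows from $f'(s)\le e^{-s}/2$, which holds for every real $s$.

Using (7) and $x\le q$, we obtain
$$\hat\ell\,(x-u)\le\frac{2\sqrt e\,\eta h(x)}{q^2}\le\frac{10\eta\sqrt x(1-x)}q.\tag{10}$$

*Step 4: the regret.* Since $|A_t|=|A^*|$, we have $R(T)=Y_3+\sum_t\langle\ell_t,\mathbf 1_{A_t}-\mathbf 1_{A^*}\rangle$. The last sum equals
$$\sum_t\langle\hat\ell_t,x_t-\mathbf 1_{A^*}\rangle+\sum_t\sum_{i\in A_t}\ell_{t,i}\frac{\gamma(1-x_{t,i})}{q_{t,i}}+Y_2.$$
Apply (9), (10) and $\ell_{t,i}\le1$. ∎

**Proof of Lemma 2.** We bound the exponential moment of each round conditionally on all earlier actions and reward vectors. The bounds then multiply over rounds. Under this conditioning $x_t$ is fixed, and $A_t$ and $X^{(t)}$ are independent. We omit the subscript $t$.

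*The term $Y_1$.* The inequality $q_i\ge2\sqrt{\gamma x_i(1-x_i)}$ gives $\gamma c_i\le\gamma+5\eta_i\sqrt\gamma\le1$. By (2) and $e^s-1\le2s$ on $[0,1]$,
$$\mathbb E\exp\Big(\gamma\sum_{i\in A}c_i\Big)\le\exp\Big(2\gamma\sum_ix_ic_i\Big).$$
Considering $x_i\ge p_i$ and $x_i<p_i$ separately shows that
$$\sqrt{p_ix_i}\,(1-x_i)\le(1-p_i)x_i+p_i(1-x_i).$$
Since $x_i\le q_i$ and $\eta_i=a_i\sqrt{p_i}/(8\sqrt T)$, inequality (6) now gives
$$\sum_ix_ic_i\le\gamma(m-k)+10\sum_i\eta_i\sqrt{x_i}(1-x_i)\le\gamma(m-k)+\frac{5R^*}{2T}.$$
This proves the first bound.

*The term $Y_2$.* Condition also on the current reward vector, and put $W_i=\mathbf 1\{i\in A\}/q_i-1$. Then $\hat\ell_i-\ell_i=\ell_iW_i$, and
$$\mathbb EW_i=-\frac{\gamma(1-x_i)}{q_i},\qquad\mathbb EW_i^2=\frac{x_i(1-q_i)^2}{q_i^2}+1-x_i\le\frac{1-x_i}{q_i}.$$
The inequality uses $x_i\le q_i$ and $1-q_i\le1-x_i$. Because $q_i\ge\gamma$, we have $\gamma\ell_iW_i\le1$. The bound $e^s\le1+s+s^2$ for $s\le1$ then gives
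$$\mathbb E\,e^{\gamma\ell_iW_i}\le1-\gamma^2(\ell_i-\ell_i^2)\frac{1-x_i}{q_i}\le1.\tag{11}$$
By (2), the exponential moment of $\gamma\sum_{i\in A^*}\ell_iW_i$ is at most the product of these individual moments. It is therefore at most one.

*The term $Y_3$.* Condition instead on the current action $A$. The increment has mean zero and is a sum of independent contributions from the blocks. The contribution of block $j$ has range at most $n_j$, the number of its arms in $A\triangle A^*$.

We have $\sum_jn_j\le2d$ and $n_j\le\min\{b,2d\}$, so $\sum_jn_j^2\le4v$. Hoeffding's lemma bounds the exponential moment by $e^{\lambda^2v/2}$. ∎

**Proof of Lemma 3.** Let $p'=2p/(1+p)$. At termination $\sum_iy_i(J)\le mp$, so at least a fraction $(1-p)/2$ of the arms have $y_i(J)\le p'$. By (7),
$$f^{-1}(p')-f^{-1}(p)\le\frac{p'-p}{p^{3/2}(1-p')}=\frac1{\sqrt p}.$$
Each of these arms therefore has $H_i\ge J-1/(\eta\sqrt p)$. Inequality (11) implies $\mathbb Ee^{\gamma H_i}\le e^{\gamma T}$ for every arm. Averaging over the arms,
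$$\frac{1-p}2\,\mathbb E\,e^{\gamma(J-1/(\eta\sqrt p))}\le e^{\gamma T}.$$
Jensen's inequality and (3) give
$$\mathbb EJ\le\frac1{\eta\sqrt p}+T+\frac\Lambda\gamma\le8T+T+T.\qquad∎$$

### A.3 Proofs of Section 3.3

We may assume that the algorithm plays bases, since extending an action to a base and ignoring the extra feedback never increases $R(T)$. All rewards below are Bernoulli. For $0<\epsilon\le1/4$ we use
$$\mathrm{kl}(\tfrac12,\tfrac12+\epsilon)\le4\epsilon^2,\qquad\mathrm{kl}(\tfrac12-\epsilon,\tfrac12+\epsilon)=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le9\epsilon^2.$$

**Proof of Lemma 4.** We use two constructions, indexed by a sign $\sigma$.

- For $\sigma=+1$, put $w_i=p_i$, $S_t=A_t$ and $\epsilon_i=\frac1{40}\min\{1,(Tp_i)^{-1/2}\}$.
- For $\sigma=-1$, put $w_i=1-p_i$, $S_t=[m]\setminus A_t$ and $\epsilon_i=\frac1{40}\min\{1,\sqrt{\Lambda_i/T}\}$.

In both, reset $\epsilon_i=0$ when $w_i>1/2$. Draw independent $Z_i\sim\mathrm{Bernoulli}(w_i)$. Given $Z$, let the arms be independent with means $\frac12+\sigma\epsilon_iZ_i$.

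The possible sets $S_t$ are the bases of the matroid or of its dual, and $w$ lies in their convex hull. The regret of round $t$ is
$$\max_S\sum_{i\in S}\epsilon_iZ_i-\sum_{i\in S_t}\epsilon_iZ_i.$$
Put $V=\sum_i\epsilon_iw_i$. Since $\epsilon_i$ is a nonincreasing function of $w_i$, (5) gives $\sum_{i\in S}\epsilon_i\le V$ for every possible $S$. In particular $R(T)\le TV$.

The correlation-gap inequality of Calinescu et al. (2007) states that, for $w$ in a matroid polytope, independent $Z_i\sim\mathrm{Bernoulli}(w_i)$ and weights $\epsilon_i\ge0$,
$$\mathbb E\max_S\sum_{i\in S}\epsilon_iZ_i\ge(1-1/e)\sum_i\epsilon_iw_i.\tag{12}$$

We next bound what the player collects. Let $F_i$ be the fraction of rounds with $i\in S_t$. Fix an arm with $w_i\le1/2$, and let $\mathbb E_0,\mathbb E_1$ denote expectations given $Z_i=0,1$. We claim that
$$\mathbb E_1F_i-\mathbb E_0F_i\le\tfrac1{10}\sqrt{\mathbb E_0F_i/w_i}.\tag{13}$$

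For $\sigma=+1$, the chain rule bounds the relative entropy from the law given $Z_i=0$ to the law given $Z_i=1$ by $4\epsilon_i^2T\,\mathbb E_0F_i$. Pinsker's inequality then gives (13).

For $\sigma=-1$, let $\rho$ be the likelihood ratio of all $T$ rewards of arm $i$, observed or not. Then
$$\mathbb E_0(\rho-1)^2=(1+4\epsilon_i^2)^T-1\le e^{\Lambda_i/400}-1\le\frac{e^{\Lambda_i}}{400}=\frac e{400w_i}.$$
Apply Cauchy–Schwarz to $\mathbb E_0[(\rho-1)F_i]$ and use $F_i^2\le F_i$ to obtain (13).

Since $(1-w_i)\mathbb E_0F_i\le\mathbb EF_i$, it follows that
$$\begin{aligned}\mathbb E[Z_iF_i]&=w_i\mathbb EF_i+w_i(1-w_i)(\mathbb E_1F_i-\mathbb E_0F_i)\\&\le\tfrac12\mathbb EF_i+\tfrac1{10}\sqrt{w_i\mathbb EF_i}\ \le\ 0.55\,\mathbb EF_i+0.05\,w_i.\end{aligned}$$
Multiply by $\epsilon_i$ and sum, using $\sum_i\epsilon_iF_i\le V$. The player collects at most $0.6V$ per round on average, so (12) gives $\mathbb ER(T)\ge0.03\,TV$.

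As $R(T)\le TV$, we get $\Pr[R(T)\ge TV/100]\ge1/50$. The same inequality holds for some fixed value of $Z$.

Finally, $\Lambda_i\le2$ when $p_i\le1/2$, and $1/p_i\le2$ otherwise. Every arm has $w_i\le1/2$ in at least one construction, so one of the two signs gives
$$TV\ge\frac1{80\sqrt2}\sum_ip_i(1-p_i)\min\{T,a_i\sqrt T\}.\tag{14}$$
For $k$-sets, the sum is at least $\min\{dT/2,R^*\}$. ∎

**Proof of Lemma 5.** Put
$$s=\lceil8z/T\rceil\le d,\qquad\epsilon=\frac{2z}{sT}\le\frac14,\qquad n=\frac{2sB}{(m-k)\epsilon}.$$
We first check that $n\le sT/2$, which is equivalent to $\epsilon\ge4B/((m-k)T)$. If $s=1$, this follows from $z\ge4B$. If $s\ge2$, it follows from $\epsilon\ge1/8$ and $B\le dT/32$.

Fix a base $A^0$. Let $\Pr_0$ refer to the independent instance with mean $1/2$ on $A^0$ and $1/2-\epsilon$ elsewhere. On this instance, $R(T)/\epsilon$ is the number of plays of arms outside $A^0$. It is at most $B/\epsilon$ with probability at least $1/2$.

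For a set $S$, let $N_S$ be the total number of plays of its arms. On a run with $R(T)\le B$, a uniformly random $s$-subset $S$ of $[m]\setminus A^0$ has average $N_S$ at most $n/2$. By Markov's inequality and averaging, some fixed $S$ satisfies $\Pr_0[F]\ge1/4$, where $F=\{N_S\le n\}$.

Let $\Pr_S$ refer to the instance in which the means on $S$ are raised to $1/2+\epsilon$. Its optimal value is $k/2+s\epsilon$. On $F$, its regret is at least $\epsilon(sT-n)\ge z$.

Stop the algorithm just before it executes an action that would take $N_S$ above $n$. The event $F$ says that this never happens, so it is determined by the stopped transcript. That transcript contains at most $n$ observations from $S$. The chain rule and data processing give
$$9n\epsilon^2\ge\mathrm{kl}(\Pr\nolimits_0[F],\Pr\nolimits_S[F])\ge\tfrac14\ln\frac1{\Pr_S[F]}-\ln2.$$
Thus $\Pr_S[F]\ge\frac1{16}e^{-36n\epsilon^2}$, and $36n\epsilon^2=144Bz/((m-k)T)$. ∎

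**Proof of Lemma 6.** Choose bases $A,A'$ with $|A\setminus A'|=d$. Put $\epsilon=z/(dT)$, and consider the mean vectors
$$\mu^\pm=\tfrac12\mathbf 1\pm\epsilon(\mathbf 1_A-\mathbf 1_{A'}).$$
Split each of $A\setminus A'$ and $A'\setminus A$ into $\lceil d/b\rceil\le2d^2/v$ blocks of size at most $b$. Arms in one block share their reward. Distinct blocks and the remaining arms are independent, so both instances lie in $\mathcal D_b$.

Both optimal values equal $k/2+\epsilon d$, while the two values of any base sum to $k$. Hence, for every sequence of bases, the two regrets satisfy $R^++R^-=2z$.

Even with all rewards revealed, the relative entropy between the instances is at most
$$T\cdot\frac{4d^2}v\cdot9\epsilon^2=\frac{36z^2}{vT}.$$
The Bretagnolle–Huber inequality states that $\Pr_+[E]+\Pr_-[E^c]\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to $E=\{R^+\ge z\}$. ∎

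### A.4 Proofs of Section 3.4

**Proof of Theorem 5.** Let $L=\ln(1/\delta)$. Apply (5) with $g=\mathbf 1\{\cdot\le\min_ip_i\}$ to a base containing an arm of smallest $p_i$. This gives $\min_ip_i\ge1/m$. Apply it with $g=-\mathbf 1\{\cdot\ge\max_ip_i\}$ to a base omitting an arm of largest $p_i$. This gives $\max_ip_i\le1-1/m$. Consequently $\Lambda_i\le a_i^2\le2m\le T$, and $\eta_i\le1/8$.

For the upper bound, take $x_t=\bar x_t$ and $\gamma=\frac12\sqrt{L/((m-k)T)}\le\frac12$. Sample $A_t$ by swap rounding. For every $x\in P$, this procedure returns a base with marginals $x$ and with $\Pr[S\subseteq A]\le\prod_{i\in S}x_i$ for all $S$ (Chekuri, Vondrák and Zenklusen 2010).

Thus (2) and (8) hold, and the proofs of Lemmas 1 and 2 apply as written. Substituting $\gamma$ into (4) gives the claimed upper bound.

The lower bound again has three parts.

- Since $a_i\le\sqrt T$, the sum in (14) equals $R^*$. Hence $Q_b(\delta)=\Omega(R^*)$.
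- When $z\le T/8$, the proof of Lemma 5 has $s=1$. It then applies to the matroid, because every arm outside $A^0$ can be exchanged for some arm of $A^0$. Take $B=\sqrt{(m-k)TL}/48$ and $z=4B\le T/8$. As in Section 3.3, $Q_b(\delta)\ge B$.
- The proof of Lemma 6 applies as written. With $z=\sqrt{vTL}/12\le dT/4$, it gives $Q_b(\delta)\ge z$.

The largest of these three bounds has the stated order. ∎
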